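# Hub-driven metastability and fixation in evolutionary games on scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long two strategies coexist on a scale-free network, without mean-field or diffusion approximations. We consider two-strategy games with averaged payoffs, death-birth updating and selection intensity $s$. On configuration-model networks with $N$ nodes, degrees at least three and degree exponent $2<\nu<3$, we let $s\to0$ with $s\gg N^{-(\nu-2)/(\nu-1)}$, starting with both strategies at positive density. We prove that the logarithms of the mean fixation time and of the fixation probability, divided by $Ns^{1/(\nu-2)}$, converge. The limits are expressed through the large deviations of a single hub. For games whose effective drift has a stable interior zero, we also bound the fixation time on arbitrary expanders, from above and below, by one function of the degree sequence. At small fixed $s$, the lifetime of coexistence on the above scale-free networks is therefore exponential in $N$ rather than a stretched exponential. The anomaly lies in its dependence on $s$.

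---

In a finite population, two strategies held in balance by selection coexist until a large fluctuation removes one of them. The outcome is described by the fixation probability and the mean fixation time (MFT) $\tau$. For a snowdrift game in a well-mixed population of size $N$, under selection of intensity $s$, $\ln\tau$ is of order $sN$ [1]. Assaf and Mobilia [2] asked what becomes of this law on a network with degree distribution $n_k\sim k^{-\nu}$, and predicted a stretched exponential in $N$ under link dynamics. Sabsovich, Mobilia and Assaf [3] later found that the effect is absent for link dynamics and present for voter, or death-birth, updating. Their theory gives $\ln\tau\sim sN_{\rm eff}$, with the effective size of Ref. [4], which is $N_{\rm eff}\sim N^{2(\nu-2)/(\nu-1)}$ for $2<\nu<3$.

These predictions rest on degree-based mean-field and diffusion approximations. WKB treatments of rare events on networks [5] also start from mean-field equations. Rigorous work on weak selection has identified the effective drift on lattices [7], diffusion limits on regular graphs [8], and superpolynomial persistence of a related model on random graphs of bounded degree [9]. None of it covers exponentially rare fixation in the presence of hubs.

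Here we treat the process on the network itself, under death-birth updating with averaged payoffs. Our central result, Theorem 2, concerns the configuration model with degrees at least three and $2<\nu<3$. If $s\to0$ with $s\gg s_c\equiv N^{-(\nu-2)/(\nu-1)}$, and the effective drift has a stable interior zero, then

$$\ln\tau=(B+o(1))\,\mu_1N\,s^{1/(\nu-2)} .$$

Here $\mu_1$ is the mean degree, and $B>0$ is determined by the game and by a process describing one hub. The theorem also gives the exponent of the fixation probability from a positive initial density, including for coordination and dominance games. Theorem 1 bounds the MFT of coexistence games on every expander. On the above networks it shows that the exponent $sN_{\rm eff}$ has the right order for $s\lesssim s_c$ and fails beyond.

The same power of $s$ was found by Okada and Hallatschek [10] for a single beneficial mutant in a well-mixed population with heavy-tailed offspring numbers. In our model the heavy tail comes from the network, and the mechanism is a collective fluctuation of many hubs. The proofs use two general ideas from Ref. [11], perturbed test functions and superexponential replacement.

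## *The model.*

Consider a connected network with adjacency matrix $A_{ij}$, degrees $k_i$ and degree moments $\mu_m$. Multiple links and loops are counted by half-edges. Set

$$P_{ij}=A_{ij}/k_i,\qquad P_t=e^{t(P-1)},\qquad \pi_i=k_i/(N\mu_1),\qquad \langle x,y\rangle=\textstyle\sum_i\pi_ix_iy_i ,$$

and let $\|\cdot\|$ be the associated norm. A sequence of networks is an *expander* if the spectral gap of $1-P$ is at least a fixed $\gamma>0$. Then $\tilde P_tx\equiv P_tx-\langle1,x\rangle$ satisfies $\|\tilde P_tx\|\le e^{-\gamma t}\|x\|$.

Node $i$ holds a cooperator $\mathsf C$ ($\eta_i=1$) or a defector $\mathsf D$ ($\eta_i=0$). The density of cooperators is $\rho=\sum_i\eta_i/N$, and their degree-weighted density is $\omega=\langle1,\eta\rangle$. The payoffs are $\Pi(1,1)=a$, $\Pi(1,0)=b$, $\Pi(0,1)=c$ and $\Pi(0,0)=d$. Snowdrift games have $c>a$ and $b>d$. Each node is updated at rate one, and then becomes a cooperator with probability $g_i(\eta)$. We consider two rules.

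**(L) Local payoffs** [6]. The game is arbitrary. Node $j$ has fitness $f_j=1+s\sum_lP_{jl}\Pi(\eta_j,\eta_l)$, and $g_i=\sum_jP_{ij}f_j\eta_j/\sum_jP_{ij}f_j$.

**(G) Global payoffs** [2,3]. The game is a snowdrift game, with $f^{\mathsf C}=1+s(b-d)(1-\rho)$ and $f^{\mathsf D}=1+s(c-a)\rho$. The updated node picks a random neighbor and copies it with probability equal to the inverse of its own fitness. For this rule we assume that $\mu_1$ is bounded.

Link dynamics with these global fitnesses needs no approximation. Every mixed link is resolved with the weights $f^{\mathsf C}$ and $f^{\mathsf D}$, so the successive values of $N\rho$ form the same birth-death chain on every connected network. The fixation probability is thus independent of the network, in agreement with Ref. [3].

Under (L) and (G) the generator is $L\Phi=\sum_i(g_i-\eta_i)\partial_i\Phi$, where $\partial_i\Phi$ is the change in $\Phi$ when $\eta_i$ goes from 0 to 1. Put $v=g-P\eta$. We use only the following two properties, which hold for small $s$ and some $C_0\ge1$:

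$$|v_i|\le C_0s\,|\eta_i-(P\eta)_i|,\tag{1}$$

$$L\omega=\langle1,v\rangle=s\,h(\eta)+O(s^2),\qquad h(\eta)=E\,\Gamma(\eta_{X_1},\eta_{X_2},\eta_{X_3}).\tag{2}$$

Here $X_1,X_2,X_3$ are random nodes, each with law at most $C_0\pi$, and $X_1$ has law $\pi$.

- For (L), $X_2$ is two random-walk steps from $X_1$, $X_3$ is one step from $X_2$, and $\Gamma=(\eta_{X_2}-\eta_{X_1})\Pi(\eta_{X_2},\eta_{X_3})$. Both properties follow because $v_i(Pf)_i$ is the covariance of $f$ and $\eta$ under $P_{i\cdot}$.
- For (G), $X_2$ is one step from $X_1$, $X_3$ is uniform and independent, and $\Gamma=\eta_{X_1}(1-\eta_{X_2})[\Pi(1,\eta_{X_3})-\Pi(0,\eta_{X_3})]$.

The form of (1) and (2) is preserved when $\mathsf C$ and $\mathsf D$ are exchanged, so every estimate below has a mirror image.

Start coalescing rate-one random walks from $X_1,X_2,X_3$. We assume that, for each integer $t$, the law of their partition at time $t$ converges as $N\to\infty$. This always holds along a subsequence. Since partitions only coarsen, the limit laws converge in turn as $t\to\infty$. As in Ref. [7], the *effective drift* $\bar h(w)$ is the mean of $\Gamma$ when the blocks of this final partition receive independent Bernoulli($w$) values. It is $w(1-w)$ times an affine function. For (L),

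$$\bar h(w)=w(1-w)\big\{q_1[(a-c)w+(b-d)(1-w)]+q_2(a-d)+q_3(b-c)\big\},\tag{3}$$

where $q_1,q_2,q_3$ are the probabilities of the partitions $1|2|3$, $1|23$ and $13|2$. We say that $\bar h$ is of *coexistence type* if it is positive on $(0,w_*)$ and negative on $(w_*,1)$ for some $w_*\in(0,1)$.

Our *scale-free network* is the configuration model with independent degrees $k_i\ge3$ of law $n_k\sim A_0k^{-\nu}$, $\nu>2$, and mean $\mu$. One half-edge is added if the sum of the degrees is odd. We use two published facts.

- A configuration model with degrees at least three and bounded mean degree has conductance bounded below with probability tending to one [12]. By Cheeger's inequality it is an expander.
- The network converges locally in probability [13]. Seen from a node of law $\pi$, the limit is the tree whose degrees are independent with the size-biased law $kn_k/\mu$.

The partition laws therefore converge. Moreover $q_1>0$, because with positive probability the three walks escape into disjoint subtrees. For (G), Eq. (3) then holds with $q_2=q_3=0$, so every snowdrift game is of coexistence type. For (L), coexistence holds exactly when $-q_1(b-d)<q_2(a-d)+q_3(b-c)<q_1(c-a)$. This is an open set of snowdrift games, containing all those with $a=d$ and $b=c$.

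Below, $C$ denotes a constant that may change from line to line.

## *Effective size.*

For $0<s<1$, define $\Theta(s)$ as the solution $\theta$ of

$$\sum_i\pi_i\min(\theta\pi_i,1)=s.\tag{4}$$

Without the minimum, this would give $\theta=sN\mu_1^2/\mu_2=sN_{\rm eff}$. Let $\tau_{\max}$ be the largest MFT over all initial configurations.

**Theorem 1.** *Consider (L) or (G) on an expander, with $\bar h$ of coexistence type. There is a constant $C$ such that, for all large $N$ and all small $s$ with $\Theta(s/C)\ge1$,*

$$\frac1{Cs}\,e^{\Theta(s/C)/C}\ \le\ \tau_{\max}\ \le\ \frac{CN\mu_1}{s}\,e^{C\Theta(Cs)} .$$

The proof needs two lemmas, which hold on any expander and do not require coexistence. The first replaces $h$ by $\bar h$.

**Lemma 1.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. For large $N$ and any set $H$ of nodes, there is a function $\chi(\eta)$, not depending on the values in $H$, such that*

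$$|\chi|\le C_\epsilon,\qquad|\partial_i\chi|\le C_\epsilon\pi_i,\qquad|h+L\chi-\bar h(\omega)|\le\epsilon+C_\epsilon[s+\pi(H)].$$

*Proof.* Let $L_0$ be the generator at $s=0$, which is the voter model. By duality [14], $e^{uL_0}h(\eta)$ is the mean of $\Gamma$ when $\eta$ is read at the positions of the three coalescing walks at time $u$. Each position has law at most $C_0\pi$, so $|\partial_ie^{uL_0}h|\le C\pi_i$.

Take a large integer $t$. For large $N$, the law of the partition at time $t$ is close to the final one, and a coalescence during $(t,2t]$ is unlikely. Up to a small error, we may thus let the surviving walks move independently after time $t$. Given their positions $j$ at time $t$, they then read independent Bernoulli variables with means $(P_t\eta)_j$. These means differ from $\omega$ by at most $C_0e^{-\gamma t}$ on average. Hence $|e^{2tL_0}h-\bar h(\omega)|\le\epsilon$ for all $\eta$, once $t$ and then $N$ are large.

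Put $\chi_0=\int_0^{2t}e^{uL_0}h\,du$, so that $L_0\chi_0=e^{2tL_0}h-h$. Let $\chi(\eta)=\chi_0(\eta^H)$, where $\eta^H$ is $\eta$ with the values in $H$ set to zero. The bounds on $\chi$ and $\partial_i\chi$ follow, and

$$|L_0\chi(\eta)-(L_0\chi_0)(\eta^H)|\le C_\epsilon\langle1,1_H+P1_H\rangle=2C_\epsilon\pi(H).$$

Replacing $\eta^H$ by $\eta$ changes $h$ and $\bar h(\omega)$ by $O(\pi(H))$. Finally, $|L\chi-L_0\chi|\le C_0C_\epsilon s$ by (1). ∎

The second lemma bounds the cost of eliminating a strategy.

**Lemma 2.** *There is $C_1$, depending only on $\gamma$ and $C_0$, such that the following holds for small $s$ and $\theta=\max\{1,\Theta(C_1s)\}$. From any configuration with $\omega=\omega_0\le1/2$, defectors fix within time $N\mu_1/s$ with probability at least $\frac1{16}e^{-4\theta\sqrt{\omega_0}}$.*

*Proof.* Let $\alpha_i=\min(\theta\pi_i,1)$ and $m=\langle1,\alpha\rangle\ge C_1s$. Let $\mathbb Q$ be the law of the process in which the rate of flips $0\to1$ at node $i$ is lowered by $\psi_i=\alpha_ig_i(1-\eta_i)$. Stop it at the time $\sigma$ when $\omega$ first reaches $3/4$, or at time $N\mu_1/s$ if this comes first.

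Write $[\,\cdot\,]=E_{\mathbb Q}\int_0^\sigma\cdot\,dt$, and set $I=[\omega]$ and $I'=[\langle1,\psi\rangle]$. By (1), $|v|\le C_0s(\eta+P\eta)$, so Dynkin's formula gives

$$E_{\mathbb Q}\omega_\sigma+I'\le\omega_0+2C_0sI.\tag{5}$$

We claim that

$$2C_0sI\le\sqrt{\omega_0}/40.\tag{6}$$

Assume this first. By (5), $\mathbb Q(\omega_\sigma\ge3/4)\le0.7$. Since $\omega\ge1/(N\mu_1)$ while cooperators survive, they are still present at the final time with probability at most $sI\le1/80$. The event $\mathcal A$ that defectors fix by time $\sigma$ thus has $\mathbb Q(\mathcal A)\ge1/4$.

Because $(1-\alpha)\ln(1-\alpha)+\alpha\le\alpha^2$, the relative entropy of $\mathbb Q$ with respect to the true law $\mathbb P$, up to time $\sigma$, is at most $\sum_i\alpha_i[\psi_i]\le\theta I'\le\theta\sqrt{\omega_0}$. The entropy inequality $\mathbb Q(\mathcal A)\ln(1/\mathbb P(\mathcal A))\le\theta\sqrt{\omega_0}+\ln2$ gives the lemma.

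Suppose now that (6) fails. Then $I>0$, and $\omega_0$, $\sqrt{\omega_0}$ and $I'$ are all at most $CsI$. No constant $C$ in the rest of the proof depends on $C_1$.

The vector $x=[\eta]$ is nonnegative and has mean $I$. Dynkin's formula gives $(1-P)x\le\eta(0)+C_0s(x+Px)$. Taking the scalar product with $x$, we obtain

$$\gamma\|x-I\|^2\le\sqrt{\omega_0}\|x\|+2C_0s\|x\|^2\le Cs\|x\|^2 .$$

Thus $\|x-I\|\le C\sqrt s\,I$ for small $s$. If $C_1$ is large, it follows that every $\beta\in[0,1]^N$ with $\langle1,\beta\rangle=m$ satisfies

$$mI/2\le\langle\beta,x\rangle\le3mI/2.\tag{7}$$

Next consider the quadratic form $\Psi(\eta)=\int_0^\infty\langle\alpha,(\tilde P_u\eta)^2\rangle du$. Let $\varphi_j$ be the flip rate of node $j$ under $\mathbb Q$, and $e_j$ the $j$th unit vector. The drift of $\Psi$ under $\mathbb Q$ is

$$-\langle\alpha,(\eta-\omega)^2\rangle+2\int_0^\infty\langle\alpha\tilde P_u\eta,\tilde P_u(v-\psi)\rangle du+\sum_j\varphi_j\Psi(e_j).\tag{8}$$

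We integrate the three terms up to $\sigma$ and take expectations.

*First term.* Before $\sigma$ we have $(\eta_i-\omega)^2\ge\eta_i/16$. By (7), this term contributes at most $-mI/32$.

*Second term.* We have $\|\alpha\tilde P_u\eta\|^2\le\langle P_u\alpha,\eta\rangle+m\omega$, so $[\|\alpha\tilde P_u\eta\|^2]\le CmI$ by (7). Also $[\|v-\psi\|^2]\le2[\langle1,|v|+\psi\rangle]\le CsI$. By Cauchy-Schwarz and the spectral gap, the term contributes at most $C\sqrt{ms}\,I$.

*Third term.* Reversibility gives $P_u(i,j)\le\min(1,\pi_j/\pi_i)$, and hence $\alpha_iP_u(i,j)\le\alpha_j$. Also $\pi_j\le\alpha_j$, since $\theta\ge1$. Therefore $\|\alpha\tilde P_ue_j\|^2\le\pi_j\alpha_j(P_u\alpha+m)_j$. Combining this with $\|\tilde P_ue_j\|\le e^{-\gamma u}\sqrt{\pi_j}$ gives

$$\sum_j[\varphi_j]\Psi(e_j)\le\int_0^\infty e^{-\gamma u}\langle\alpha,[\varphi]\rangle^{1/2}\langle P_u\alpha+m,[\varphi]\rangle^{1/2}du .$$

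The number of flips at $j$ is at most $\eta_j(0)$ plus twice the number of upward flips, so $\langle\alpha,[\varphi]\rangle\le\omega_0+2I'\le CsI$. Since $[\varphi]\le x+2Px$, Eq. (7) bounds the other scalar product by $CmI$. This term also contributes at most $C\sqrt{ms}\,I$.

Finally, $\Psi\ge0$ and $\Psi(\eta(0))\le\omega_0/(2\gamma)$. Dynkin's formula therefore yields $m/32\le Cs+C\sqrt{ms}$, which is false for large $C_1$. This proves (6). ∎

*Proof of Theorem 1.* In every configuration one of the strategies has weight at most $1/2$. Repeated use of Lemma 2 and its mirror image gives the upper bound.

For the lower bound, let $5\delta=\min(w_*,1-w_*)$ and fix a small $\epsilon$. Put $\theta=\Theta(\epsilon s)\ge1$ and $H=\{i:\theta\pi_i>1\}$. By (4),

$$\pi(H)+\theta\sum_{i\notin H}\pi_i^2=\epsilon s .$$

With $\chi$ from Lemma 1, define $\hat\omega=\sum_{i\notin H}\pi_i\eta_i+s\chi$. For $s$ small in terms of $\epsilon$,

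$$|\hat\omega-\omega|\le\min(\epsilon,\delta),\qquad|\partial_i\hat\omega|\le2\pi_i1_{\{i\notin H\}},\qquad L\hat\omega=s[\bar h(\omega)+O(\epsilon)].$$

Let $\Phi=e^{\theta(\hat\omega-w_*)^2}$. A flip changes its exponent by a bounded amount, so Taylor expansion gives

$$\frac{L\Phi}{\Phi}\le2\theta(\hat\omega-w_*)L\hat\omega+C\theta^2\sum_{i\notin H}\pi_i^2\le\theta s\,[2(\omega-w_*)\bar h(\omega)+C\epsilon].$$

For small $\epsilon$, it follows that $L\Phi\le0$ when $\delta\le|\omega-w_*|\le4\delta$, and that $L\Phi\le\theta se^{4\delta^2\theta}$ when $|\omega-w_*|\le\delta$.

Start from a configuration with $|\omega-w_*|\le\delta$. One exists because $\max_i\pi_i^2\le\epsilon s$. Let $\sigma$ be the first time that $|\omega-w_*|>4\delta$, which is no later than fixation. Then $\Phi$ starts below $e^{4\delta^2\theta}$ and is at least $e^{9\delta^2\theta}$ at time $\sigma$. Hence

$$E\sigma\ge\frac{e^{5\delta^2\theta}-1}{\theta s}\ge\frac{5\delta^2}{s}\,e^{\delta^2\theta}.\qquad∎$$

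On the scale-free network, the $i$th largest degree is of order $(N/i)^{1/(\nu-1)}$ uniformly in $i$, up to factors bounded in probability. For small $s\ge1/N$, Eq. (4) then gives

$$\Theta(s)\asymp\begin{cases}sN,&\nu>3,\\ sN/\ln(1/s),&\nu=3,\\ Ns^{1/(\nu-2)},&2<\nu<3,\ s\ge s_c,\\ sN^{2(\nu-2)/(\nu-1)},&2<\nu<3,\ s\le s_c.\end{cases}\tag{9}$$

The last line is the prediction of Ref. [3]. We now find the exact constant in the third.

## *Effective Hamiltonian.*

From now on the network is scale-free with $2<\nu<3$, and $s\to0$ with $s/s_c\to\infty$. Set

$$\kappa=s^{-1/(\nu-2)},\quad z_i=k_i/\kappa,\quad\mathcal N=N\mu_1/\kappa,\quad K=s\mathcal N,\quad T=\ln^2\kappa .$$

Then $\mathcal N\pi_i=z_i$, $K\to\infty$, $sT\to0$ and $\ln N=o(\mathcal N)$. The *hubs* are the nodes of $H_\epsilon=\{i:\epsilon\le z_i\le1/\epsilon\}$, and their number is of order $K$.

A hub influences its neighbors and later copies them, so it has memory. To describe this, attach a hub by one link to the root of a tree in which all degrees, counting that link, are independent and size-biased. Start a rate-one walk at the root. Let $F$ be the law of the time at which it hits the hub, averaged over the tree. This is a measure on $(0,\infty)$ with a density. Its mass $r$ is at most $1/2$, since all degrees are at least three. Write $\bar F(u)=F((u,\infty))$.

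The *single-hub process* $\zeta(t)\in\{0,1\}$ at density $w\in(0,1)$ is driven by a unit-rate Poisson process of marks $(t,U)$, with $U$ uniform on $[0,1]$. At each mark, $\zeta$ is reset to $1_{\{U\le R(t)\}}$, where

$$R(t)=w+\int_0^\infty[\zeta(t-u)-w]\,F(du).\tag{10}$$

The history before time 0 may be any function with values in $[0,1]$. With the marks fixed, the process is monotone in its history. Let $\zeta^+$ and $\zeta^-$ have history and initial value identically 1 and identically 0, respectively. For $\lambda\ge0$, put

$$\Lambda^\pm_\ell(w,\lambda)=\frac1\ell\ln E\exp\Big(\lambda(1-r)\int_0^\ell[\zeta^\pm(t)-w]\,dt\Big).$$

Exchanging the order of integration in (10) shows that, for any path and history,

$$\int_0^\ell(\zeta-R)\,dt=(1-r)\int_0^\ell(\zeta-w)\,dt+O\Big(\int_0^\ell\bar F\,du\Big).\tag{11}$$

The error is $o(\ell)$.

We shall also use a standard martingale bound. Let $M_i(t)=\eta_i(t)-\eta_i(0)-\int_0^t(g_i-\eta_i)du$, and let $\varphi_i$ be predictable, with deterministic bounds $|\varphi_i(u)|\le b_i(u)\le1$. Flip rates are at most one, and $e^y-1-y\le y^2$ for $|y|\le1$. The exponential martingale therefore gives

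$$\ln E\exp\Big(\sum_i\int_0^t\varphi_i\,dM_i\Big)\le\sum_i\int_0^tb_i^2\,du.\tag{12}$$

**Lemma 3.** *As $\ell\to\infty$, $\Lambda_\ell^+$ and $\Lambda_\ell^-$ converge to the same continuous function $\Lambda(w,\lambda)$, and*

$$(1-r)(1-w)\max(\lambda-1,0)\le\Lambda(w,\lambda)\le\min(\lambda,\lambda^2).$$

*Proof.* By monotonicity, $\ell\Lambda_\ell^+$ is subadditive and $\ell\Lambda_\ell^-$ is superadditive. The limits $\Lambda^+=\inf_\ell\Lambda_\ell^+$ and $\Lambda^-=\sup_\ell\Lambda_\ell^-$ thus exist. They are 1-Lipschitz in $\lambda$, and $\Lambda^-\le\Lambda^+$.

Let $\zeta^\circ$ have initial value 1 and history 0. With probability bounded below, the first mark of $\zeta^-$ falls in $[0,1]$ and resets it to 1, after which it is a copy of $\zeta^\circ$. The growth rate of the exponential moment of $\zeta^\circ$ is therefore at most $\Lambda^-$.

Along the same path, the values of $R(t)$ for $\zeta^+$ and $\zeta^\circ$ differ by $\bar F(t)$. Both $R$ and $1-R$ are at least $(1-r)\min(w,1-w)$. The likelihood ratio of $\zeta^+$ to $\zeta^\circ$ on $[0,\ell]$ is thus at most $\prod_n[1+C\bar F(t_n)]$, where the $t_n$ are the Poisson times. Every moment of this product is $e^{o(\ell)}$. Hölder's inequality gives $\Lambda^+(w,\lambda)\le\Lambda^-(w,q\lambda)/q$ for all $q>1$, so $\Lambda^+=\Lambda^-$.

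The common limit is both an infimum and a supremum of continuous functions, so it is continuous. The bound $\Lambda\le\lambda$ is immediate. By (11), $(1-r)\int_0^\ell(\zeta-w)dt$ differs by $o(\ell)$ from the martingale $\zeta(\ell)-\zeta(0)-\int_0^\ell(R-\zeta)dt$. Jensen's inequality gives $\Lambda\ge0$, and (12) gives $\Lambda\le\lambda^2$ for $\lambda\le1$. The remaining lower bound comes from the event that $\zeta^+$ never flips, which has probability $e^{-(1-r)(1-w)\ell}$. ∎

Since $2<\nu<3$, the function

$$J(w)=\frac{A_0}{\mu}\int_0^\infty\Lambda(w,z)\,z^{-\nu}dz\tag{13}$$

is finite and continuous, and $J(w)\ge(1-w)/C$. The effective Hamiltonian is

$$\mathcal H(w,p)=p\,\bar h(w)+J(w)\,p^{\nu-1},\qquad p\ge0.\tag{14}$$

The power $p^{\nu-1}$ takes the place of the $p^2$ of a diffusion.

To derive (14) we need two facts about the network. Let $S=\{j:k_j\ge\sqrt\kappa\}$. For a hub $i$, let $E^i$ refer to a walk $Y$ whose starting point has law $P_{i\cdot}$, and let $\sigma$ be its hitting time of $S$. Let $d_i$ be the total variation norm of the difference between $\delta_i\otimes F$ and the law of $(Y_\sigma,\sigma)$ restricted to $\{\sigma\le T\}$.

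**Lemma 4.** *The following limits hold in probability.*

*(a) The measure $K^{-1}\sum_i\min(z_i,z_i^2)\delta_{z_i}$ converges weakly on $(0,\infty)$ to $(A_0/\mu)\min(z,z^2)z^{-\nu}dz$.*

*(b) For each $\epsilon>0$, $K^{-1}\sum_{i\in H_\epsilon}d_i\to0$.*

*Proof.* (a) We have $K\sim N\mu\kappa^{1-\nu}$. The number of $z_i$ in a compact interval is binomial with mean of order $K\to\infty$, so it is concentrated. With this deterministic normalization, the expected masses of $(0,\epsilon)$ and $(1/\epsilon,\infty)$ are $O(\epsilon^{3-\nu})$ and $O(\epsilon^{\nu-2})$.

(b) Let $\varepsilon_N$ be the total variation distance between the empirical and limiting size-biased degree laws. If $N_k$ nodes have degree $k$, then $E|N_k/N-n_k|\le\min(\sqrt{n_k/N},2n_k)$, apart from the parity correction. Interpolating between these two bounds shows that $\varepsilon_N$ is at most a negative power of $N$, in probability. Also $\pi(S)$ is of order at most $\kappa^{-(\nu-2)/2}$ in probability, and $\kappa\le N$.

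Condition on the degrees, and run two independent walks as above from $i$, stopping each on $S$. Reveal the pairing only when a walk crosses a new link. With probability $1-o(1)$, the walks leave $i$ by different half-edges and each makes at most $2T$ jumps by time $T$. A newly revealed link leads to $S$ or to a visited node with probability $O(\pi(S)+T\sqrt\kappa/N)$. The walks can therefore be coupled with walks on two independent copies of the tree defining $F$, with failure probability

$$o(1)+O\big(T[\pi(S)+T\sqrt\kappa/N+\varepsilon_N]\big)=o(1).$$

Let $f_i(n)$ be the probability, given the network, that the walk first enters $S$ at its $n$th jump and does so at $i$. Let $f(n)$ be the corresponding averaged probability on the tree. The coupling gives $Ef_i(n)\to f(n)$ and $Ef_i(n)^2\to f(n)^2$, uniformly over hubs. It also shows that the mean of $P^i(\sigma\le T)$ is at most $r+o(1)$. Now $F$ is the mixture of Gamma laws with weights $f(n)$, so

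$$d_i\le P^i(\sigma\le T)-r+2\bar F(T)+2\sum_n\max\{f(n)-f_i(n),0\}.$$

Thus $Ed_i\to0$ uniformly over hubs, and (b) follows by Markov's inequality. ∎

Every subsequence has a further subsequence along which Lemma 4 and the facts quoted from Refs. [12,13] hold almost surely. We may therefore fix a deterministic sequence of networks with these properties. All expectations from here on refer to the dynamics.

**Proposition.** *Let $W\in C^1[0,1]$ be nondecreasing. Uniformly over initial configurations with $\omega_0$ in a compact subset of $(0,1)$,*

$$\ln Ee^{\mathcal N[W(\omega_T)-W(\omega_0)]}=TK\big[\mathcal H(\omega_0,W'(\omega_0))+o(1)\big].\tag{15}$$

*Over all initial configurations, the left side is at most $CTK=o(\mathcal N)$.*

*Proof.* Put $\Delta_t=\mathcal N(\omega_t-\omega_0)$. By (2),

$$\Delta_t=\sum_iz_iM_i(t)+K\int_0^t[h+O(s)]\,du.\tag{16}$$

Fix $\lambda>0$. Apply (12) to the nodes with $\lambda z_i\le1$, and the pathwise bound $|M_i(t)|\le T+1$ to the others. Lemma 4(a) then gives

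$$\ln Ee^{\lambda|\Delta_t|}\le C_\lambda TK\qquad(t\le T).\tag{17}$$

This proves the last assertion.

For (15), it suffices to treat a sequence of initial configurations with $\omega_0\to w\in(0,1)$. Let $p=W'(w)$. Call a sequence of random variables $\mathcal R$ *negligible* if $\ln Ee^{\lambda|\mathcal R|}=o(TK)$ for every fixed $\lambda>0$. By Hölder's inequality, sums of negligible variables are negligible.

*Step 1: linearization.* For each $\epsilon>0$ there is $\delta>0$ such that, for large $N$,

$$\big|\mathcal N[W(\omega_T)-W(\omega_0)]-p\Delta_T\big|\le\epsilon|\Delta_T|+C|\Delta_T|1_{\{|\Delta_T|>\delta\mathcal N\}} .$$

By (17) and Jensen's inequality, the first term has logarithmic exponential moment $O(\lambda\epsilon TK)$ when $\lambda\epsilon\le1$. The exponential moment of the second is at most $1+e^{-\delta\mathcal N}Ee^{(C\lambda+1)|\Delta_T|}\le2$. The left side is therefore negligible, and it remains to study $p\Delta_T$.

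*Step 2: the drift.* Apply Lemma 1 with $H=\{z_i>1\}$, for which $\pi(H)=O(s)$. It gives

$$K\int_0^T[h-\bar h(\omega_t)]\,dt=K\sum_i\int_0^T\partial_i\chi\,dM_i+O(C_\epsilon K)+O\big(TK[\epsilon+C_\epsilon s]\big).$$

Since $K|\partial_i\chi|\le C_\epsilon sz_i1_{\{z_i\le1\}}$, the martingale is negligible by (12). As $\epsilon$ is arbitrary, so is the left side.

Furthermore, $K\int_0^T|\omega_t-\omega_0|dt=s\int_0^T|\Delta_t|dt$. This is negligible by (17) and Jensen's inequality, because $sT\to0$. Up to a negligible error, the integral term in (16) at $t=T$ thus equals $TK\bar h(w)$.

*Step 3: the other nodes.* Let $\mathcal R_\epsilon=\sum_{i\notin H_\epsilon}z_iM_i(T)$. Use (12) for $z_i<\epsilon$ and the pathwise bound for $z_i>1/\epsilon$. For fixed $\lambda$ and small $\epsilon$, Lemma 4(a) gives

$$\limsup_N\,(TK)^{-1}\ln Ee^{\lambda|\mathcal R_\epsilon|}\le C_\lambda(\epsilon^{3-\nu}+\epsilon^{\nu-2}).\tag{18}$$

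*Step 4: the field seen by a hub.* Fix $\epsilon$. For $i\in H_\epsilon$, define $R_i(t)$ by (10), with $\zeta=\eta_i$ and with history equal to $w$. We claim that

$$\mathcal E=\sum_{i\in H_\epsilon}\int_0^T|g_i(\eta(t))-R_i(t)|\,dt\quad\text{is negligible.}\tag{19}$$

The field $\xi(t)=\eta(t)-P_t\eta(0)$ satisfies $|\xi|\le1$, $\xi(0)=0$ and $d\xi=[(P-1)\xi+v]dt+dM$. Solve this equation outside $S$ by variation of constants, treating the values on $S$ as boundary data. Averaging over the neighbors of $i$ gives

$$(P\xi)_i(t)=E^i[\xi_{Y_\sigma}(t-\sigma);\sigma\le t]+\mathcal M_i(t)+O(sT),$$

$$\mathcal M_i(t)=\sum_{j\notin S}\int_0^tG_{t-u}(i,j)\,dM_j(u),\qquad G_u(i,j)=P^i(Y_u=j,\ \sigma>u).$$

By the definition of $d_i$, it follows that

$$g_i-R_i=[(PP_t\eta(0))_i-w]-\int_0^t[(P_{t-u}\eta(0))_i-w]F(du)+\mathcal M_i(t)+O(sT+d_i).$$

The last term contributes $o(TK)$ to $\mathcal E$, by Lemma 4(b).

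For the first two terms, note that $\pi_i\ge\epsilon s/K$ on $H_\epsilon$. If $x=P_t\eta(0)$ or $x=PP_t\eta(0)$, the spectral gap gives

$$\sum_{i\in H_\epsilon}|x_i-\omega_0|\le C_\epsilon K\min(1,e^{-\gamma t}/s).$$

These terms therefore contribute $O(K\ln(1/s))+O(TK|\omega_0-w|)=o(TK)$.

It remains to bound the $\mathcal M_i$. For any choice of signs, $\sum_{i\in H_\epsilon}\pm\mathcal M_i(t)$ is a stochastic integral with deterministic integrands $\varphi_j(u)$, and $\sum_j|\varphi_j(u)|\le|H_\epsilon|$. Since $G_u\le PP_u$ and the degrees are invariant for the walk,

$$|\varphi_j(u)|\le\sum_i\frac{k_i}{\epsilon\kappa}(PP_{t-u})_{ij}=\frac{k_j}{\epsilon\kappa}\le\frac1{\epsilon\sqrt\kappa}\qquad(j\notin S).$$

Apply (12) to $\lambda T\varphi_j$, sum over the signs, and use Jensen's inequality in $t$. This yields

$$\ln E\exp\Big(\lambda\int_0^T\sum_{i\in H_\epsilon}|\mathcal M_i|\,dt\Big)\le|H_\epsilon|\Big(\ln2+\frac{\lambda^2T^3}{\epsilon\sqrt\kappa}\Big)=o(TK),$$

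which proves (19).

*Step 5: independent hubs.* We have $M_i(T)=\int_0^T(\eta_i-g_i)dt+O(1)$. By (11) and (19), $\sum_{i\in H_\epsilon}z_iM_i(T)$ differs negligibly from

$$\Sigma=(1-r)\sum_{i\in H_\epsilon}z_i\int_0^T(\eta_i-w)\,dt .$$

Construct the dynamics from independent Poisson marks $(t,U)$ at each node, resetting $\eta_i$ to $1_{\{U\le g_i\}}$. Call a mark at a hub *bad* if $U$ lies between $g_i$ and $R_i$. The number $\Xi$ of bad marks in $[0,T]$ has compensator $\mathcal E$. The exponential martingale and Cauchy-Schwarz give $(Ee^{\lambda\Xi})^2\le E\exp[(e^{2\lambda}-1)\mathcal E]$, so $\Xi$ is negligible.

Cut $[0,T]$ into intervals of fixed length $\ell$ and one shorter remainder. For each hub and each full interval, run fresh copies of $\zeta^\pm$ with the marks of that hub. If the interval contains none of its bad marks, monotonicity gives $\zeta^-\le\eta_i\le\zeta^+$ throughout. Define $\Sigma^\pm$ by using these copies in place of $\eta_i$ and dropping the remainder. Then

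$$\Sigma^--C_\epsilon\ell(\Xi+K)\le\Sigma\le\Sigma^++C_\epsilon\ell(\Xi+K),$$

and both error terms are negligible. Each $\Sigma^\pm$ is a sum of independent variables. By Lemma 4(a), for every $\lambda\ge0$,

$$\frac1{TK}\ln Ee^{\lambda\Sigma^\pm}\to\frac{A_0}\mu\int_\epsilon^{1/\epsilon}\Lambda_\ell^\pm(w,\lambda z)z^{-\nu}dz .$$

For conjugate exponents $q,q'$ and any variables $X,\mathcal R$, Hölder's inequality gives

$$q\ln Ee^{X/q}-\frac q{q'}\ln Ee^{q'|\mathcal R|}\le\ln Ee^{X+\mathcal R}\le\frac1q\ln Ee^{qX}+\frac1{q'}\ln Ee^{q'|\mathcal R|}.$$

Use the left inequality with $X=p\Sigma^-$ and the right one with $X=p\Sigma^+$, collecting all errors in $\mathcal R$. Let $N\to\infty$, then $\ell\to\infty$, then $\epsilon\to0$, and finally $q\to1$. By Lemma 3 and (18), the left side of (15), divided by $TK$, tends to

$$p\bar h(w)+\frac{A_0}\mu\int_0^\infty\Lambda(w,pz)z^{-\nu}dz=\mathcal H(w,p).\qquad∎$$

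## *Fixation properties.*

Write $\bar h_\pm=\max(\pm\bar h,0)$. The costs of moving from density $w$ to the two absorbing states are

$$V_{\mathsf C}(w)=\int_w^1\Big[\frac{\bar h_-(y)}{J(y)}\Big]^{\frac1{\nu-2}}dy,\qquad V_{\mathsf D}(w)=\int_0^w\Big[\frac{\bar h_+(y)}{J(1-y)}\Big]^{\frac1{\nu-2}}dy.\tag{20}$$

The integrands are bounded because $J(y)\ge(1-y)/C$. Put $B=\max_y\min\{V_{\mathsf C}(y),V_{\mathsf D}(y)\}$. If $\bar h$ is of coexistence type, then $B=\min\{V_{\mathsf C}(0),V_{\mathsf D}(1)\}>0$. Otherwise $B=0$. Let $\phi^{\mathsf C}$ be the probability that cooperators fix.

**Theorem 2.** *Consider (L) or (G) on the scale-free network with degrees at least three and $2<\nu<3$. Let $N\to\infty$ and $s\to0$ with $sN^{(\nu-2)/(\nu-1)}\to\infty$, and take any initial configurations with $\omega\to w\in(0,1)$. Then, in probability over the network,*

$$\frac{\ln\tau}{\mu_1Ns^{1/(\nu-2)}}\to B,\qquad\frac{\ln\phi^{\mathsf C}}{\mu_1Ns^{1/(\nu-2)}}\to-\min\{V_{\mathsf C}(w),\,V_{\mathsf C}(0)-B\}.$$

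*Proof.* Let $p_*(y)$ be the integrand of $V_{\mathsf C}$. For $p>0$, $\mathcal H(y,p)$ is positive if $p>p_*(y)$ and negative if $p<p_*(y)$. Put $n_0=\lceil1/s\rceil$, and let $t_N$ be the least multiple of $T$ exceeding $n_0T+N\mu_1/s$. Then $\ln t_N=o(\mathcal N)$. We first prove two estimates.

*Lower estimate.* For all $\epsilon,\delta>0$ and large $N$, every configuration with $\omega_0\ge\delta$ satisfies

$$\mathbb P(\mathsf C\text{ fixes by time }t_N)\ge e^{-\mathcal N[V_{\mathsf C}(\omega_0)+\epsilon]}.\tag{21}$$

Take a small $\delta'<\delta/2$. Let $W'=p_*+\epsilon/4$ on $[\delta',1-\delta']$, and extend $W'$ continuously by constants. By the Proposition there is $\epsilon'>0$ such that $\exp[\mathcal NW(\omega_{nT})-\epsilon'nTK]$ is a submartingale until the sequence $\omega_{nT}$ leaves this interval. Stop it at that exit or at $n=n_0$, and let $\wp$ be the probability of an exit to the right. Since $n_0K\ge\mathcal N$,

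$$e^{\mathcal NW(\omega_0)}\le e^{\mathcal NW(\delta')}+e^{\mathcal N[W(1)-\epsilon'T]}+\wp\,e^{\mathcal NW(1)}.$$

The first two terms on the right are much smaller than the left side. Hence $\wp\ge\frac12\exp(-\mathcal N[V_{\mathsf C}(\omega_0)+\epsilon/4+C\delta'])$.

Lemma 4(a) and Eq. (4) give $\Theta(C_1s)\le C\mathcal N$. After an exit to the right, the mirror image of Lemma 2 thus yields fixation with probability at least $\frac1{16}e^{-C\sqrt{\delta'}\mathcal N}$. Taking $\delta'$ small proves (21).

*Upper estimate.* For each $\epsilon>0$, all small $\delta$ and large $N$, every configuration and every $n$ satisfy

$$\mathbb P(\omega_{jT}\ge1-\delta\text{ for some }j\le n)\le e^{\epsilon\mathcal N}\big(e^{-\mathcal NV_{\mathsf C}(\omega_0)}+ne^{-\mathcal NV_{\mathsf C}(0)}\big).\tag{22}$$

The set of $y\in(0,1)$ with $\bar h(y)<0$ is an interval $(y_1,y_2)$. If it is empty, there is nothing to prove. Otherwise choose a $C^1$ function $W$ with $W(0)=0$, with $0\le W'\le p_*$, and with $W'=(1-\delta)p_*$ on $[y_1+\delta,y_2-\delta]$. Then $W=V_{\mathsf C}(0)-V_{\mathsf C}+O(\delta)$.

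By the Proposition, a step of length $T$ from this closed interval does not increase the mean of $e^{\mathcal NW}$. After a step from $\omega<y_1+\delta$, that mean is at most $e^{C\delta\mathcal N}$. Stop the sequence $\omega_{jT}$ when it first reaches $y_2-\delta$ or more. The probability that this happens within $n$ steps is at most

$$e^{-\mathcal NW(y_2-\delta)}\big(e^{\mathcal NW(\omega_0)}+ne^{C\delta\mathcal N}\big),$$

which proves (22).

*Upper bounds in the theorem.* Choose $\delta$ small enough that $V_{\mathsf D}(\delta)$ and $V_{\mathsf C}(1-\delta)$ are at most $\epsilon$. By (21) and its mirror image, every configuration fixes within time $t_N$ with probability at least $e^{-\mathcal N(B+2\epsilon)}$. Thus $\tau\le t_Ne^{\mathcal N(B+2\epsilon)}$.

For $n=\lceil e^{\mathcal N(B+3\epsilon)}\rceil$, the probability of no fixation by time $nT$ is at most $\exp(-e^{\epsilon\mathcal N/2})$. Using this $n$ in (22) gives the required upper bound on $\phi^{\mathsf C}$.

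*Lower bounds in the theorem.* Equation (21) gives $\liminf\mathcal N^{-1}\ln\phi^{\mathsf C}\ge-V_{\mathsf C}(w)$, and trivially $\tau\ge1/N$. Since $V_{\mathsf C}(w)\le V_{\mathsf C}(0)$, this settles the case $B=0$.

If $B>0$, both $V_{\mathsf C}(w)$ and $V_{\mathsf D}(w)$ are positive. Take $\epsilon$ small and $n=\lfloor e^{\mathcal N(B-2\epsilon)}\rfloor$. By (22) and its mirror image, with probability at least $1/2$ we have $\delta<\omega_{jT}<1-\delta$ for all $j\le n$. Hence $\tau\ge nT/2$.

Now split $[0,nT]$ into periods of length $t_N$. By (21), the probability that cooperators fix during any given period is at least $\frac12e^{-\mathcal N[V_{\mathsf C}(0)+\epsilon]}$. These events are disjoint, so

$$\phi^{\mathsf C}\ge\tfrac12\lfloor nT/t_N\rfloor\,e^{-\mathcal N[V_{\mathsf C}(0)+\epsilon]}.$$

Letting $\epsilon\to0$ gives $\liminf\mathcal N^{-1}\ln\phi^{\mathsf C}\ge B-V_{\mathsf C}(0)$. Together with the previous bound, this completes the proof. ∎

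Since $s$ may vanish arbitrarily slowly, the same limits hold when $N\to\infty$ first and $s\to0$ afterwards.

## *Discussion & conclusion.*

The exponent in Theorem 2 has a simple interpretation. The nodes of degree about $\kappa=s^{-1/(\nu-2)}$ carry a fraction of order $s$ of all links, so their influence can balance selection. There are about $K$ of them. Keeping one hub in an atypical state costs a bounded amount per unit time, whatever its degree, and the effort must last a time of order $1/s$. The total cost is $K/s=\mathcal N$.

The diffusion approximation misses this because it lets the influence of a hub grow without limit. The minimum in Eq. (4) expresses the saturation, and it makes the effective population size depend on $s$. For $s\gg s_c$, the true exponent exceeds $sN_{\rm eff}$ by the diverging factor $(s/s_c)^{(3-\nu)/(\nu-2)}$, up to constants. Fixation remains much faster than in a well-mixed population, since $s^{1/(\nu-2)}\ll s$.

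Theorem 1 also identifies when a stretched exponential can occur. On an expander of bounded mean degree, Eq. (4) shows that $\Theta(s)$ is of order $N$ for every small fixed $s$ exactly when the degrees are uniformly integrable. Subexponential coexistence at small fixed $s$ therefore requires a positive fraction of the links to be attached to $o(N)$ nodes, which does not happen for $\nu>2$. Stretched exponentials do appear when selection weakens with $N$. For $2<\nu<3$ and $s=N^{-\alpha}$ with $0<\alpha<(\nu-2)/(\nu-1)$, Theorem 2 gives $\ln\tau\sim B\mu N^{1-\alpha/(\nu-2)}$ in the coexistence case.

The function $\Lambda$ is defined by a one-node process with memory, and we have no closed form for it. For $\nu\ge3$, or for $s\lesssim s_c$, we obtain only the bounds of Theorem 1. Accumulated payoffs, networks without a spectral gap, and invasion by a single mutant are outside the present results.
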